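\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KH}{\tilde{\mathcal{K}}_H}

\title{A short proof of the variance formula for restricted randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting the randomization of an experiment can improve covariate balance, but it also makes the mean squared error of the difference-in-means estimator less predictable. Nordin and Schultzberg showed that the variance of this mean squared error, taken over designs that the experimenter cannot tell apart, is linear in the so-called assignment correlation. Their proof is a long calculation of fourth moments. In this paper, we prove the full theorem, including its explicit constant, in less than a page. First, we pair the units at random and find how much the squared error changes when treatment is reversed in some of the pairs. Second, we obtain the theorem from the law of total variance. Finally, because the constant comes out as an average of squares, we can read off its sign and say exactly when it is zero.
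\end{abstract}

\section{Introduction}

Few experimenters are willing to accept whatever division into treatment and control chance may produce. Blocking and rerandomization \citep{Morgan2012} remove assignments that look unbalanced, and the experiment is then drawn from those that remain. It has been understood since \citet{Efron1971} and \citet{Wu1981} that there is a price: for unfavorable outcomes, a restricted design has a larger mean squared error (MSE) than complete randomization.

\citet{Nordin2020} give an exact measure of this risk. They hold the potential outcomes fixed and draw the design from a set whose members are indistinguishable without data. Their main result (their theorem 4) says that the variance of the MSE is a product of two factors. One factor, $\psi$, depends only on the outcomes. The other depends only on the designs, and is linear in the \emph{assignment correlation}, an average squared correlation between assignment vectors from the same design.\footnote{Related quantities appear in \citet{Kapelner2018}, where the design is fixed and the outcomes contain independent noise, and in the study of the power of randomization tests by \citet{Krieger2020}.}

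However, the proof is much more complicated than the formula. It expands the product of two squared errors into sums over as many as four units, sorts the terms by which indices coincide, and evaluates them with three tables of sixteen joint assignment probabilities each. We know of no other proof in the literature. General tools do bear on the problem. The balanced assignments form the Johnson scheme \citep{Delsarte1973,Filmus2016}, so one could place the centered squared error in an eigenspace of that scheme and then compute its eigenvalues and its norm. For the relabelings of a single design, one could specialize the permutation moments of \citet{Kazi1995}. The first route needs the spectral theory, while the second relies on a fourth-moment calculation made elsewhere.

Instead, we study the \emph{difference} of two squared errors rather than their product. Any two balanced assignments differ by reversing treatment within some pairs of units. Up to a common factor, their errors are therefore $B+A$ and $B-A$, where $A$ comes from the reversed pairs and $B$ from the others. The difference of the squares is $4AB$, and when the pairs are formed at random, only one kind of term contributes to its second moment. That term is the constant $\psi$. No joint probabilities or eigenvalues are computed, and the only general fact used is the law of total variance.

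The theorem is due to Nordin and Schultzberg, and the two devices that we combine are also known. Generating complete randomization from a random pairing is a standard symmetrization, used recently by \citet{Sandoval2026} for confidence intervals. Writing the variance of a design average in terms of mean squared differences at each overlap is done for cross-validation in \citet[appendix G.3]{CV2026}, following \citet{Fuchs2014}. Our contribution is to build both assignments from one pairing, so that these mean squared differences can be found in closed form almost without calculation.

Section \ref{sec:theory} sets up the notation and states the identity for two assignments, followed by the variance formula. Section \ref{sec:implications} evaluates the formula for block designs, and Section \ref{sec:discussion} concludes. The two proofs are given in full in the supplementary material at the end of the paper.

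\section{Theory of the variance of the MSE}\label{sec:theory}

We use the framework of \citet{Nordin2020}. There are $N=2n\geq 4$ units,\footnote{With $N=2$ there is only one design, and the variance is zero.} and unit $i$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$, which may be any real numbers. The estimand is $\tau:=\frac1N\sum_{i}(Y_i(1)-Y_i(0))$. Let $\W$ be the set of vectors in $\{0,1\}^N$ with exactly $n$ ones, and let $N_A:=|\W|$. The assignment vector $\w\in\W$ gives the estimate and the squared error
\begin{equation}
\hat\tau(\w):=\frac1n\sum_{i=1}^N\bigl(w_iY_i(1)-(1-w_i)Y_i(0)\bigr),\qquad r(\w):=(\hat\tau(\w)-\tau)^2 .
\end{equation}

\begin{definition}
A \emph{design} is a nonempty set $D\subseteq\W$ that contains the mirror $\mathbf 1-\w$ of each of its members $\w$. The assignment is drawn uniformly from $D$, so that $\mse(D)=\frac{1}{|D|}\sum_{\w\in D}r(\w)$. The design $D=\W$ is \emph{complete randomization}.
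\end{definition}

Put $y_i:=Y_i(1)+Y_i(0)$. A treated unit contributes $2Y_i(1)-(Y_i(1)-Y_i(0))=y_i$ to $N(\hat\tau-\tau)$, and a control contributes $-2Y_i(0)-(Y_i(1)-Y_i(0))=-y_i$. Hence
\begin{equation}
N(\hat\tau(\w)-\tau)=\sum_{i:\,w_i=1}y_i-\sum_{i:\,w_i=0}y_i. \label{eq:error}
\end{equation}
The outcomes will enter our results only through
\begin{equation}
\psi:=\frac18\,\E\bigl[(y_i-y_j)^2(y_k-y_l)^2\bigr], \label{eq:psi}
\end{equation}
where $i,j,k,l$ are four units drawn uniformly without replacement.

\subsection{Comparing two assignment vectors}

The \emph{uniqueness} $U=U(\w,\w')$ of two assignment vectors is the number of units treated under $\w$ but not under $\w'$. The vectors disagree on $2U$ units, so their correlation is $\rho:=1-4U/N$. Note that
\begin{equation}
\rho^2=\left(\frac4N\right)^2(U-N/4)^2,\qquad 1-\rho^2=\frac{16}{N^2}\,U(n-U). \label{eq:rho}
\end{equation}

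\begin{theorem}\label{thm:pair}
Let $0\leq u\leq n$, and draw $(\w,\w')$ uniformly from the ordered pairs in $\W\times\W$ with uniqueness $u$. Then
\begin{equation}
\frac12\,\E\bigl[(r(\w)-r(\w'))^2\bigr]=\frac{64\psi}{N^4}\,u(n-u)=\frac{4\psi}{N^2}\,(1-\rho^2). \label{eq:pair}
\end{equation}
\end{theorem}
\begin{proof}
Given in the supplementary material.
\end{proof}

The factor $u(n-u)$ has a direct meaning. To get from $\w$ to $\w'$, treatment is reversed in $u$ pairs of units and left alone in $n-u$ pairs. The squared error changes only through products of one pair of each kind, and there are $u(n-u)$ such products.

\subsection{Re-proving the variance formula}

Let $\KH$ be a set of $m\geq1$ designs, each with $H$ assignment vectors. Nordin and Schultzberg express the experimenter's ignorance through two conditions.

\begin{condition}\label{cond:one}
Every $\w\in\W$ belongs to the same number of designs in $\KH$.
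\end{condition}

\begin{condition}\label{cond:two}
For distinct $\w,\w'\in\W$, the number of designs in $\KH$ that contain both depends only on $U(\w,\w')$.
\end{condition}

A design contains $H(H-2)$ ordered pairs of vectors that are neither equal nor mirrors. The \emph{average assignment correlation}, $\phi(\KH)$, is the mean of $\rho^2$ over these pairs and over the $m$ designs.\footnote{For $H=2$ there are no such pairs. The coefficient of $\phi(\KH)$ below is then zero, and we may set $\phi(\KH)=0$.} The corresponding mean over the $N_A(N_A-2)$ such pairs in $\W$ is denoted $\phi(\mathcal K)$. The main theorem is as follows:

\begin{theorem}[Nordin and Schultzberg]\label{thm:main}
Suppose that $\KH$ satisfies conditions \ref{cond:one} and \ref{cond:two}, and draw $D$ uniformly from $\KH$. With $\psi$ as in equation \eqref{eq:psi},
\begin{equation}
\var(\mse(D))=\frac{4}{N^2}\,\psi\left(2\,\frac{N_A-H}{HN_A}+\frac{H-2}{H}\,\phi(\KH)-\frac{N_A-2}{N_A}\,\phi(\mathcal K)\right). \label{eq:main}
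\end{equation}
\end{theorem}
\begin{proof}
Given in the supplementary material.
\end{proof}

Intuitively, this is an analysis of variance. The total variance of the squared error is fixed by condition \ref{cond:one}, and it splits into a part within designs and a part between designs. By theorem \ref{thm:pair}, the part within designs falls linearly as the average of $\rho^2$ rises. The part between designs, which is the variance of the MSE, has to rise by the same amount.

\subsection{Properties of the constant $\psi$}

In the original proof, $\psi$ is an alternating combination of three sums. We check at the end of the supplementary material that it is the same number as in equation \eqref{eq:psi}. The present form makes its sign evident.

\begin{remark}
We always have $\psi\geq0$, with equality if and only if at least $N-1$ of the $y_i$ are equal. Indeed, if $N-1$ values are equal, every product in equation \eqref{eq:psi} has a zero factor. Conversely, label the units so that $y_1\leq\dots\leq y_N$. Then $\psi=0$ forces $(y_1-y_{N-1})(y_2-y_N)=0$, so either the first or the last $N-1$ values are equal.
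\end{remark}

Apart from this degenerate case, the variance of the MSE is thus strictly increasing in the average assignment correlation for each fixed $H>2$.

As an illustration, the four-unit example of \citet{Nordin2020} has $(y_1,\dots,y_4)=(5,8,4,11)$. The three ways to pair the units give the products $441$, $9$ and $576$ in equation \eqref{eq:psi}, so $\psi=171/4$. For the set of all three designs with $H=2$ we have $N_A=6$ and $\phi(\mathcal K)=0$, and equation \eqref{eq:main} gives $57/8$. The mean squared errors of these designs are $1/4$, $25/4$ and $1$, whose variance is indeed $57/8$.

\section{Implications for block designs}\label{sec:implications}

A permutation of the units can carry any pair of assignment vectors to any other pair with the same uniqueness. The set of all relabelings of a given design therefore satisfies both conditions. The proof of theorem \ref{thm:main} shows that the bracket in equation \eqref{eq:main} is $\E\rho^2$ for two independent draws from the design, minus the same quantity for complete randomization. This form is convenient to compute with. If $z_i:=2w_i-1$, then $\rho=\frac1N\sum_iz_iz_i'$, and independence gives
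\begin{equation}
\E\rho^2=\frac1{N^2}\sum_{i=1}^N\sum_{j=1}^N\bigl(\E[z_iz_j]\bigr)^2 .
\end{equation}

Consider $G$ blocks of even size $L=N/G$, with half of each block treated. For $i\neq j$, $\E[z_iz_j]$ is $-1/(L-1)$ within a block and zero across blocks. It follows that $\E\rho^2=\frac1N\bigl(1+\frac{1}{L-1}\bigr)=\frac1{N-G}$. Complete randomization is the case $G=1$, and so
\begin{equation}
\var(\mse(D))=\frac{4\psi}{N^2}\left(\frac1{N-G}-\frac1{N-1}\right).
\end{equation}
Nordin and Schultzberg report $1/(N-G)$ and $1/(N-1)$ as large-sample values of the assignment correlation. They become exact once equal and mirrored pairs are counted along with the others.

\section{Discussion}\label{sec:discussion}

The short proof shows what each assumption is for. Equal group sizes allow all units to be paired. Condition \ref{cond:one} fixes the total variance of the squared error. Condition \ref{cond:two} makes two draws from the same design uniform given their uniqueness, which is what theorem \ref{thm:pair} requires. Mirrors are used only in the last step, to translate $\E\rho^2$ into the assignment correlation.

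The argument is specific to the variance. Higher moments of the MSE involve three or more assignment vectors from the same design, while the two conditions concern only single vectors and pairs. A corresponding study of the tail of the MSE would need a stronger description of the experimenter's ignorance, and we do not attempt it here.

\clearpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection*{Proof of theorem \ref{thm:pair}}

List the units in a uniformly random order $a_1,b_1,\dots,a_n,b_n$. Let $\w$ treat $a_1,\dots,a_n$, and let $\w'$ treat $b_1,\dots,b_u,a_{u+1},\dots,a_n$. This pair has uniqueness $u$, and every pair with uniqueness $u$ arises from the same number of lists, namely $(u!\,(n-u)!)^2$. So $(\w,\w')$ has the required distribution.

Put $\delta_k:=y_{a_k}-y_{b_k}$, $A:=\sum_{k\leq u}\delta_k$ and $B:=\sum_{l>u}\delta_l$. By equation \eqref{eq:error},
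\begin{equation}
N^2\bigl(r(\w)-r(\w')\bigr)=(B+A)^2-(B-A)^2=4AB .
\end{equation}
Exchanging $a_k$ and $b_k$ preserves the distribution of the list and changes the sign of $\delta_k$ alone. Any term of $A^2B^2$ in which some $\delta_k$ occurs exactly once therefore has mean zero, which leaves
\begin{equation}
\E[A^2B^2]=\sum_{k\leq u}\sum_{l>u}\E[\delta_k^2\delta_l^2]=8\psi\,u(n-u).
\end{equation}
Multiplying by $8/N^4$ and using equation \eqref{eq:rho} gives equation \eqref{eq:pair}. \qed

\subsection*{Proof of theorem \ref{thm:main}}

Given $D$, draw $\w$ and $\w'$ independently and uniformly from $D$. Then
\begin{equation}
\E[r(\w)\mid D]=\mse(D),\qquad \var(r(\w)\mid D)=\tfrac12\E\bigl[(r(\w)-r(\w'))^2\mid D\bigr].
\end{equation}
The probability of obtaining a particular ordered pair is the number of designs containing both vectors, divided by $mH^2$. By conditions \ref{cond:one} and \ref{cond:two}, it depends only on the uniqueness of the pair. Theorem \ref{thm:pair} thus applies conditionally on $U$, and the law of total variance becomes
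\begin{equation}
\var(r(\w))=\var(\mse(D))+\frac{4\psi}{N^2}\bigl(1-\E\rho^2\bigr). \label{eq:total}
\end{equation}
By condition \ref{cond:one}, $\w$ is uniform on $\W$, so the left side does not depend on the set of designs. The set $\{\W\}$, consisting of complete randomization (CR) alone, also satisfies both conditions, and for it $\var(\mse(D))=0$. Subtracting equation \eqref{eq:total} for that set, we get
\begin{equation}
\var(\mse(D))=\frac{4\psi}{N^2}\bigl(\E\rho^2-\E_{CR}\rho^2\bigr). \label{eq:short}
\end{equation}
Finally, $\w'$ equals $\w$ or its mirror with probability $2/H$, and in that case $\rho^2=1$. Hence
\begin{equation}
\E\rho^2=\frac2H+\frac{H-2}{H}\,\phi(\KH),\qquad \E_{CR}\rho^2=\frac2{N_A}+\frac{N_A-2}{N_A}\,\phi(\mathcal K),
\end{equation}
and equation \eqref{eq:short} is equation \eqref{eq:main}. \qed

\subsection*{Agreement with the original expression for $\psi$}

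This comparison is not used in the proofs above. \citet{Nordin2020} define their constant as
\begin{equation}
\frac{S_1}{N(N-1)}-\frac{2S_2}{N(N-1)(N-2)}+\frac{4S_3}{N(N-1)(N-2)(N-3)}. \label{eq:original}
\end{equation}
In their $S_1$, $S_2$ and $S_3$, each factor $Y_i(x)$ is summed over $x\in\{0,1\}$, which turns it into $y_i$. Thus
\[
S_1=\sum_{i<j}y_i^2y_j^2,\qquad S_2=\sum_{i<j<k}y_iy_jy_k(y_i+y_j+y_k),\qquad S_3=3\sum_{i<j<k<l}y_iy_jy_ky_l .
\]
With $i,j,k,l$ drawn uniformly without replacement, expression \eqref{eq:original} is therefore
\[
\tfrac12\E[y_i^2y_j^2]-\E[y_i^2y_jy_k]+\tfrac12\E[y_iy_jy_ky_l].
\]
Multiplying out $\frac18\E\bigl[(y_i^2+y_j^2-2y_iy_j)(y_k^2+y_l^2-2y_ky_l)\bigr]$ gives the same three terms, so their constant equals the $\psi$ of equation \eqref{eq:psi}.

\end{document}
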